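# The Optimal Power of Effective Sparsity in Distribution and Error Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theorem bounds the deviation $\sum_i f_i(p_i-\hat p_i)$, for data-dependent weights, by an unseen-cell term plus a term of order $s\sqrt{\ln(e/\delta)/n}$. Here $s$ is the residual $\ell_1$ mass of the weights. We show that the rule producing the weights can be used to estimate this deviation much more accurately from the same sample. For bounded residuals on arbitrary alphabets, the best coefficient of $1/\sqrt n$ at confidence $1-\delta$ is, up to absolute constants,
$$\min\Big\{\sqrt s,\ s^{3/8}\Big(\frac{\ln(e/\delta)}{\delta}\Big)^{1/4}\Big\}+\sqrt{\ln(1/\delta)}.$$
The upper bound adapts to the realized weights and needs neither the alphabet size nor the missing mass. It yields a one-sided bound that never exceeds the earlier one. The lower bound holds already for weights on observed cells. We also determine every minimax moment of order above four.

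## 1 Introduction

Let $\hat p$ be the empirical distribution of $n$ independent draws from $p=(p_1,\dots,p_K)$, and let $\mathbb T$ be the set of observed cells. We study
$$\Delta(f)=\sum_{i=1}^K f_i(p_i-\hat p_i),$$
where $f$ may depend on the sample. Anonymous (2026, Theorem 3.1) proves that, for any data-dependent center $c$, with probability at least $1-\delta$,
$$\Delta(f)\le\alpha\sum_{i\in\mathbb T}|f_i-c|+\sum_{i\notin\mathbb T}(f_i-c)p_i,\qquad \alpha=\frac2{\sqrt n}+\sqrt{\frac{\ln(1/\delta)}{2n}}.\tag{1}$$
The minimum of the first sum over $c$ is the *effective residual mass* $s_{\rm eff}$.

For bounded residuals, Cauchy–Schwarz improves $s_{\rm eff}$ to $\sqrt{s_{\rm eff}}$. No nonnegative bound can track $\Delta$ more closely. If $p$ is uniform on $s$ cells, $2\le s\le n$, and $f=\operatorname{sign}(\hat p-p)$, then $\Delta(f)$ is negative and of order $\sqrt{s/n}$. Further progress requires estimating the deviation itself.

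Our first contribution is such an estimate. Its error is governed by the *rank-discounted mass*
$$\|g\|_*=\sum_j j^{-5/8}|g|_{(j)},\qquad |g|_{(1)}\ge|g|_{(2)}\ge\cdots,$$
of the realized residuals $g$. For bounded residuals on observed cells this is $O(s_{\rm eff}^{3/8})$.

Our second contribution is a lower bound that matches jointly in sparsity and confidence, including the logarithm.

Our third contribution is to carry the upper bound over to generalization analysis and off-policy evaluation.

**Roadmap.** Section 2 reviews earlier work, Section 3 states the results, and Sections 4 and 5 apply them. The main proofs are in Appendices A and B.

**Notations.** We put $L(\delta)=\ln(e/\delta)/\delta$ and write $g_I$ for the restriction of $g$ to $I$. The letter $C$ denotes absolute constants, and $\lesssim,\gtrsim,\asymp$ hide such constants.

## 2 Related work

**Discrete distribution estimation.** Kawaguchi et al. (2022) bound $\Delta(f)$ through the observed support. Kontorovich & Painsky (2025) and Cohen et al. (2026) give adaptive $\ell_\infty$ bounds that can replace $\alpha$ in (1). All these bounds are nonnegative, so the example above applies to them.

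**Data-dependent probability estimation.** Gastpar et al. (2024) and Feldman et al. (2026a) study estimation when the rule choosing the weights is known. The closest work is Feldman et al. (2026b). For weights in $[0,1]^K$ they obtain mean squared error $O(K^{1/4}\sqrt{\ln(1+K/n)/n})$ and a lower bound of order $\min\{1,\sqrt K/n\}$. They also show that constant accuracy with failure probability $o(n^{-1/2})$ requires $n\gtrsim K$.

For $K\le n$, their result and Markov's inequality give the radius $K^{3/8}\delta^{-1/2}/\sqrt n$. We replace $K^{3/8}$ by the realized $\|g\|_*$, for all $K$, and $\delta^{-1/2}$ by the optimal $L(\delta)^{1/4}$.

**Techniques.** From Feldman et al. (2026b) we take the recursion that combines online updates with sample amplification (Axelrod et al., 2020). Lemma A.1(a) and the quartic penalty in Lemma A.2(a) are also theirs. Thresholded updates follow Hardt & Rothblum (2010). The lower bound uses the pinning argument of Montanari (2008) and Raghavendra & Tan (2012), and random lists resembling those of Li & El Gamal (2018).

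## 3 Distribution estimation from i.i.d. samples

A *rule* is the conditional law of a weight vector $g\in\mathbb R^K$ given the $n$ cell labels. This covers weights computed from raw observations. A *correction* is a randomized statistic of the labels and the realized $g$. It may run the rule on other label sequences, but receives no further information about $p$.

**Theorem 3.1.** *For every $n$, $K$ and rule, there is a correction $b$ such that, for every $p$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|\Delta(g)-b|\le \frac{C\,\|g\|_*\,L(\delta)^{1/4}}{\sqrt n}.\tag{2}$$
*The correction does not depend on $\delta$ and runs the rule polynomially many times in $n$.*

No boundedness or stability is assumed. The norm satisfies
$$\|g\|_{8/3}\le\|g\|_*\le\tfrac83\,\|g\|_\infty^{5/8}\|g\|_1^{3/8}.\tag{3}$$
Since $\Delta(f)=\Delta(f-c)$, the choice $g=f-c$ gives a bound with no missing-mass term. Restricting to observed cells instead strengthens (1), with its constants intact.

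**Corollary 3.1.** *Let $g=(f-c)\mathbf 1_{\mathbb T}$, let $\rho$ be the right side of (2) at level $\delta/2$, and put $U=\min\{\alpha\|g\|_1,\ b+\rho\}$. With probability at least $1-\delta$,*
$$\Delta(f)\ \le\ U+\sum_{i\notin\mathbb T}(f_i-c)p_i\ \le\ \Delta(f)+2\rho .$$

The new bound is never larger than (1). For bounded residuals it overshoots the truth by $O(s_{\rm eff}^{3/8}L(\delta)^{1/4}/\sqrt n)$, whereas (1) can overshoot by order $s_{\rm eff}/\sqrt n$.

To state optimality, let $\mathcal G_s$ be the set of rules, on all finite alphabets, with $\|g\|_\infty\le1$ and $\|g\|_1\le s$. Let $\Psi(s,\delta)$ be the infimum of all $x$ such that, for every $n$, each rule in $\mathcal G_s$ has a correction with
$$\sup_p\Pr\big(|\Delta(g)-b|>x/\sqrt n\big)\le\delta .$$

**Theorem 3.2 (Optimal coefficient).** *There is an absolute $\delta_0>0$ such that, for all $s\ge1$ and $0<\delta\le\delta_0$,*
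$$\Psi(s,\delta)\asymp\min\{\sqrt s,\ s^{3/8}L(\delta)^{1/4}\}+\sqrt{\ln(1/\delta)} .$$
*The lower bound holds for deterministic rules with values in $\{0,\pm1\}$ that vanish outside $\mathbb T$.*

The two terms in the minimum cross at $\delta\asymp(\ln s)/\sqrt s$. This is exactly where corrections stop improving the worst-case order. For higher moments we obtain the rate at each sample size $n\ge s$.

**Theorem 3.3 (Minimax moments).** *For $q>4$ and $n\ge s\ge2$, with constants depending only on $q$,*
$$\sup_{\mathcal G_s}\ \inf_b\ \sup_p\ \mathbb E|\Delta(g)-b|^q\asymp\Big(\frac sn\Big)^{q/2}\frac{\ln s}{\sqrt s}.$$

## 4 Error bounds via robustness

Partition the data space into regions $\mathcal Z_1,\dots,\mathcal Z_K$. Let a model $h$, trained on a sample $D$ from $P$ with bounded loss $\ell$, have population and training losses $F(P,h)$ and $F(D,h)$. Let $f_i=\mathbb E_z[\ell(h,z)\mid z\in\mathcal Z_i]$. The local sensitivity of Than et al. (2025) is
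$$\bar\epsilon(h)=\frac1n\sum_i\sum_{z'\in D\cap\mathcal Z_i}\mathbb E_z\big[|\ell(h,z)-\ell(h,z')|\ \big|\ z\in\mathcal Z_i\big].$$

**Theorem 4.1.** *For any center $c(D)$, the correction for $f-c$ satisfies, with probability at least $1-\delta$,*
$$|F(P,h)-F(D,h)-b|\le C\|f-c\|_*L(\delta)^{1/4}/\sqrt n+\bar\epsilon(h).$$

*Proof.* The gap equals $\Delta(f)+\sum_i\hat p_if_i-F(D,h)$, and $|\sum_i\hat p_if_i-F(D,h)|\le\bar\epsilon(h)$. Apply Theorem 3.1. ∎

Like the local errors themselves, this correction depends on the conditional laws within regions. It does not use the region probabilities.

## 5 Application to off-policy evaluation

Take the cells to be complete trajectories. As in Anonymous (2026, Appendix D.3), suppose that a value estimate satisfies $\widehat V-V=\sum_\omega F_\omega(\hat p_\omega-p_\omega)+\mathcal R_{\rm ho}$. Theorem 3.1 gives, with probability at least $1-\delta$,
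$$|\widehat V+b-V|\le C\|F-c\|_*L(\delta)^{1/4}/\sqrt n+|\mathcal R_{\rm ho}| .$$
Unseen histories enter only through the norm. If $F$ and $c$ are computed from the trajectories, so is $b$. The remainder still needs separate control.

## 6 Conclusion

After correction, effective sparsity enters the deviation with the optimal power $3/8$, and confidence with the optimal factor $L(\delta)^{1/4}$.

Three limitations remain. The correction needs access to the rule, and its constant is not optimized. The lower bound $s^{3/8}L(\delta)^{1/4}$ is attained at $n\asymp s$, so we do not determine the radius at fixed $\delta$ when $n\gg s$. Finally, for dense weights, fixed $\delta$ and $K\gg n$, the bound of Feldman et al. (2026b) is smaller than (2).

## A Proofs for the upper bounds

We have $\|g\|_*=\int_0^\infty\|\mathbf 1_{\{|g|>t\}}\|_*\,dt$ and $|E|^{3/8}\le\|\mathbf 1_E\|_*\le\frac83|E|^{3/8}$. The triangle inequality gives the left side of (3), and Jensen's inequality gives the right side. Also $|g|_{(j)}\le j^{-3/8}\|g\|_*$.

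### A.1 Removing one observation

**Lemma A.1.** *Let $q$ be a distribution on a finite set and $P=q(A)>0$. To $N$ draws from $q$, append a copy of a uniformly chosen draw lying in $A$ (a fixed symbol if there is none), and shuffle. Call the resulting law $Q$.*

*(a) If $A$ is the whole alphabet, then $\chi^2(Q\|q^{\otimes(N+1)})\le2|A|/N^2$.*

*(b) If $|A|\le N$, then $\|Q-q^{\otimes(N+1)}\|_1\le3/(P\sqrt N)$.*

*Proof.* Let $Q'$ be the measure obtained by giving each draw in $A$ copying weight $1/(NP)$. Its density is $H/P$, where
$$H(y)=\binom{N+1}2^{-1}\sum_{j<j'}\frac{\mathbf 1\{y_j=y_{j'}\in A\}}{q_{y_j}} .$$
Each summand has mean $P$, conditional mean $\mathbf 1_A(y_j)$ given $y_j$, and second moment at most $|A|$. Hence
$$\operatorname{Var}H\le4P(1-P)/N+2|A|/N^2 .$$
In (a), $P=1$ and $Q=Q'$. In (b), $\|Q'-q^{\otimes(N+1)}\|_1\le\sqrt3/(P\sqrt N)$. Moreover $\|Q-Q'\|_1\le\mathbb E|M/(NP)-1|\le(NP)^{-1/2}$, where $M\sim\mathrm{Bin}(N,P)$. ∎

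Fix a set $I$ of symbols and a class $\mathcal Q$ of distributions. The *risk* of an estimator $r\in\mathbb R^I$ is $\mathbb E\|r-q_I\|_2^2$. Say that *an observation costs $\varepsilon$ beyond size $m$* if the following holds for each $N\ge m$. Every estimator on $N+1$ draws can be converted, using one call to it, into an estimator on $N$ draws whose risk is larger by at most $\varepsilon$ throughout $\mathcal Q$.

**Lemma A.2.** *Beyond size $m$, an observation costs*

*(a) $10\sqrt{|I|}/m^2$, for the class of all distributions on $I$;*

*(b) $12R^2/(P_0\sqrt m)$, for the class with $\|q_I\|_2\le R$ and $q(A)\ge P_0$, where $A$ is fixed and $|A|\le m$.*

*Proof.* For (b), run the estimator on the sample of Lemma A.1 and project onto the ball of radius $R$. Projection does not increase the loss and bounds it by $4R^2$. Apply Lemma A.1(b).

For (a), put $\eta=\sqrt{|I|}$ and let $\hat q$ be the empirical distribution of the $N+1$ draws. Let $r^+$ minimize $\|x-r\|_2^2+\eta\|x-\hat q\|_2^4$, and put $Z=\|r^+-q\|_2^2$. By strong convexity,
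$$Z+\eta\|r^+-\hat q\|_2^4\le\|r-q\|_2^2+\eta\|q-\hat q\|_2^4 .$$
Also $Z^2/8\le\|r^+-\hat q\|_2^4+\|q-\hat q\|_2^4$. For independent draws, expansion gives $\mathbb E\|q-\hat q\|_2^4\le3/N^2$. Running $r^+$ on the sample of Lemma A.1(a) therefore has risk
$$\mathbb E_QZ\le\mathbb EZ+\sqrt{\chi^2\,\mathbb EZ^2}\le\mathbb EZ+\frac\eta8\mathbb EZ^2+\frac{2\chi^2}\eta\le\mathbb E\|r-q\|_2^2+\frac{10\eta}{N^2}.\qquad∎$$

**Lemma A.3.** *Suppose an observation costs $\varepsilon$ beyond size $m$. Let a rule on $m$ draws produce $u\in\mathbb R^I$ with $\|u\|_2\le1$. Given $v>0$ and $\delta\in(0,1)$, there is an estimator $r$ on $m$ draws, running the rule at most $\lceil1/\varepsilon\rceil$ times, such that*
$$\Pr\big(|\langle u,q_I-r\rangle|>C(v\varepsilon L(\delta))^{1/4}\big)\le\delta$$
*for every $q\in\mathcal Q$ with $\sum_iq_iu_i^2\le v$ almost surely.*

*Proof.* Put $t=C_1(v\varepsilon L(\delta))^{1/4}$ and $\beta=\delta/20$. If $t^2\ge v$, take $r=0$.

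Otherwise, use $k\le Cv\ln(e/\delta)/t^2$ fresh draws, in groups of size $\lceil8v/t^2\rceil$. Let $\tilde\mu$ be the median of the group means of $u$, extended by zero outside $I$. By the Chebyshev and Hoeffding inequalities, $|\tilde\mu-\langle u,q_I\rangle|\le t$ except with probability $\beta$.

Start with $r_0=0$. Given $r_j$, define an estimator on $m+k$ draws as follows. Compute $r_j$ and an independent run $u$ of the rule on the first $m$ draws. Compute $\tilde\mu$ from the rest. If $|\tilde\mu-\langle u,r_j\rangle|>2t$, add $\sigma tu$ to $r_j$, where $\sigma$ is the sign of this difference.

Write $e_j=\langle u,q_I-r_j\rangle$. A move changes the loss by at most $t^2-2t\sigma e_j$.

- If $|e_j|\le3t$, the loss can increase only when $\tilde\mu$ fails, and then by at most $7t^2$.
- If $|e_j|>3t$, a successful $\tilde\mu$ forces a move with the correct sign. The expected change is at most $t^2-2t|e_j|(1-2\beta)\le-4t^2$.

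Remove the $k$ extra observations one at a time to obtain $r_{j+1}$. Then
$$\operatorname{risk}(r_{j+1})\le\operatorname{risk}(r_j)-4t^2\Pr(|e_j|>3t)+7\beta t^2+k\varepsilon .$$
Output $r_j$ for a uniformly random $j<\lceil1/\varepsilon\rceil$. Since $\operatorname{risk}(r_0)\le1$, telescoping bounds its failure probability by $7\beta/4+(k+1)\varepsilon/(4t^2)$. This is at most $\delta$ for large $C_1$. ∎

### A.2 Proof of Theorem 3.1

We first fix $\delta$ and prove (2) with failure probability $C\delta$.

**Small $\delta$.** Suppose $\delta\le3/n$, and take $b=0$. McDiarmid's inequality gives $\|p-\hat p\|_2\le(1+\sqrt{\ln(1/\delta)})/\sqrt n$ except with probability $\delta$. Using (3) and $\|x\|_{8/5}\le\|x\|_1^{1/4}\|x\|_2^{3/4}$, we get $|\Delta(g)|\lesssim\|g\|_*(\ln(e/\delta)/n)^{3/8}$. This implies (2), because $n\delta^2\ln(e/\delta)\le3$.

Now let $\delta>3/n$. It suffices to estimate $\langle g,p\rangle$. Take three parts of the sample, each of size $m=\lfloor n/3\rfloor$, and condition on any leftover draws.

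**Step 1: grouping the cells.** Let $N_i$ be the counts in the first part, $A=\{i:N_i>0\}$ and $O=A^c$. For powers of two $1\le D\le m$, put
$$I_D=\{i:m/(2D)<N_i\le m/D\},\qquad P_D'=\sum_{i\in I_D}N_i/m .$$
These sets partition $A$, and $|I_D|\le2DP_D'$. With $\lambda_i=mp_i$, define
$$W=\sum_i\lambda_i^5\mathbf 1\{N_i\le\lambda_i/2\},\qquad Z=\sum_ip_i(1+\lambda_i)\mathbf 1\{N_i=0\}=p(O)+m\|p_O\|_2^2.$$
Nonincreasing functions of distinct multinomial counts have nonpositive covariance (Joag-Dev & Proschan, 1983). Also $\Pr(N_i\le\lambda_i/2)\le e^{-\lambda_i/8}$ and $\Pr(N_i=0)\le e^{-\lambda_i}$. Thus $\mathbb EW\lesssim m$, $\operatorname{Var}W\lesssim m$, $\mathbb EZ\le1$ and $\operatorname{Var}Z\lesssim1/m$.

Let $\hat P$ be the frequency of $A$ in the second part, and $h=(m\delta)^{-1/2}$. By Chebyshev's inequality, except with probability $C\delta$,
$$W\le Cm,\qquad m\|p_O\|_2^2\le p(A)+h,\qquad|\hat P-p(A)|\le h.\tag{4}$$
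Condition on the first two parts and assume (4). A cell of $I_D$ either has $p_i\le2/D$ or contributes to $W$. Every cell of $O$ contributes to $W$. Therefore
$$\|p_{I_D}\|_5\lesssim D^{-4/5},\qquad\|p_O\|_5\lesssim m^{-4/5}.\tag{5}$$

**Step 2: cells in $A$.** Fix a nonempty $I=I_D$. Put $P=p(I)$, $q=p_I/P$ and
$$u=\frac{g_I}{(2D)^{1/10}\|g_I\|_{5/2}},$$
with $0/0=0$. Hölder's inequality and (5) give $\|u\|_2\le1$ and $\sum_ip_iu_i^2\le C_2/D$.

Let $M$ be the number of third-part draws in $I$. Given their positions and all other draws, they are independent with law $q$, and $u$ is produced by a rule on them. If $M\ge1$, apply Lemmas A.2(a) and A.3 with
$$v=\frac{2C_2m}{DM},\qquad\text{failure level }\delta w_D,\qquad w_D=\tfrac12(M/m+P_D').$$
Clip $\langle u,r\rangle$ to $[-1,1]$ and multiply by $M/m$ to estimate $\langle u,p_I\rangle$. If $M=0$, use zero. Since $\sum_Dw_D\le1$, the failure probabilities total at most $\delta$.

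If $M\le2mP$, the variance condition holds, and the error is at most
$$\frac Mm|\langle u,r-q\rangle|+\Big|\frac Mm-P\Big|\sqrt{\frac{C_2}{DP}} .$$
Outside the failure event, the fourth power of the first term is
$$\lesssim\frac Mm\,\frac{\sqrt{|I|}}{Dm^2}L(\delta w_D)\lesssim\frac{w_D^{3/2}L(\delta w_D)}{\sqrt D\,m^2}\lesssim\frac{L(\delta)}{\sqrt D\,m^2}.$$
If $M>2mP$, the whole error is at most $2M/m\le2M/\sqrt{Dm}$. Both this and the second term above are $\lesssim\zeta_D/\sqrt{Dm}$, where
$$\zeta_D=\frac{|M-mP|}{\sqrt{mP}}\mathbf 1\{M\le2mP\}+M\,\mathbf 1\{M>2mP\}.$$
We have $\mathbb E\zeta_D^4\le C$. Indeed, the first summand is at most $1$ if $mP<1$, and has fourth moment at most $4$ otherwise. By Chernoff's bound, the second exceeds $x$ with probability at most $e^{-x/6}$. Hence $\zeta_D\le\delta^{-1/4}D^{3/8}$ for all $D$, except with probability $C\delta$.

Undoing the normalizations, the total error on $A$ is
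$$\lesssim\frac{L(\delta)^{1/4}}{\sqrt m}\sum_DD^{-1/40}\|g_{I_D}\|_{5/2}.$$
For the indicator of $j$ cells, the sum is at most $\sum_DD^{-1/40}\min\{j,2D\}^{2/5}\lesssim j^{3/8}$. Integrating over the level sets of $|g|$ bounds it by $C\|g\|_*$.

**Step 3: cells in $O$.** Divide the weights by their realized norm, so that $\|g\|_*\le1$.

If $\hat P\le2h$, estimate by zero. By (4), the error is at most $\|p_O\|_2^{3/4}\lesssim m^{-9/16}\delta^{-3/16}$, which suffices.

Otherwise (4) gives $p(A)\ge\hat P/2$ and $\|p_O\|_2^2\le2\hat P/m$. By Lemma A.2(b), an observation of the third part costs $48m^{-3/2}$.

Sort $g_O$ by magnitude and put $s_l=2^lm$. Let $g^{(0)}$ keep the ranks up to $m$. For $1\le l\le\lceil\log_2m\rceil$, let $g^{(l)}$ keep the ranks in $(s_{l-1},s_l]$. The remaining entries are at most $m^{-3/4}$ and can be ignored. We have
$$\|g^{(l)}\|_2\le2s_l^{1/8},\qquad\sum_ip_i(g_i^{(l)})^2\lesssim s_l^{-3/4}.$$
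These follow from $|g|_{(j)}\le j^{-3/8}$, except for the second bound at $l=0$. That case follows from (5) and $\|g^{(0)}\|_{5/2}\le m^{1/40}$.

Apply Lemma A.3 to $g^{(l)}/(2s_l^{1/8})$, with $v=C/s_l$ and level $\delta/(l+1)^2$. Except with probability $2\delta$, the total error is
$$\lesssim m^{-1/2}\sum_l2^{-l/8}L\big(\delta/(l+1)^2\big)^{1/4}\lesssim m^{-1/2}L(\delta)^{1/4}.$$

**Step 4: all levels at once.** For $\delta=2^{-j}$, $j\ge1$, we have built a closed interval $B_j$ that misses $\Delta(g)$ with probability at most $C2^{-j}$. All intervals with $2^{-j}\le3/n$ contain zero. Take $b$ in $\bigcap_{l\ge j}B_l$ for the smallest $j$ making this set nonempty.

For each $j$, except with probability $2C2^{-j}$, all $B_l$ with $l\ge j$ contain $\Delta(g)$. Then both $b$ and $\Delta(g)$ lie in $B_j$. Rescaling $\delta$ by a constant proves (2). Every use of Lemma A.3 has $\varepsilon\ge n^{-2}$, which gives the bound on the number of runs. ∎

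### A.3 Consequences

*Proof of Corollary 3.1.* We have $\Delta(f)=\Delta(g)+\sum_{i\notin\mathbb T}(f_i-c)p_i$ and $\mathbb E\|p-\hat p\|_\infty\le n^{-1/2}$. By McDiarmid's inequality, except with probability $\delta/2$,
$$\|p-\hat p\|_\infty\le n^{-1/2}+\sqrt{\ln(2/\delta)/(2n)}\le\alpha.$$
Intersect this event with (2). ∎

*Upper bounds in Theorems 3.2 and 3.3.* Consider the supremum of $|\Delta(g)|$ over $\|g\|_\infty\le1$, $\|g\|_1\le s$. It has mean at most $\sqrt{s/n}$ and bounded differences $2/n$. So, except with probability $\delta$,
$$|\Delta(g)|\le\sqrt{s/n}+\sqrt{2\ln(1/\delta)/n}.\tag{6}$$
Together with (2) and (3), this bounds $\Psi$.

For moments, clip $b$ to $[-R,R]$ with $R=2\sqrt{s/n}$. The error is then at most $\min\{|\Delta-b|,2R\}+(|\Delta|-R)_+$. By (6), the second term has $q$th moment $O_q(n^{-q/2})$. That of the first is at most
$$C_q\,n^{-q/2}\int_0^1\min\{\sqrt s,s^{3/8}L(\delta)^{1/4}\}^q\,d\delta .$$
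Splitting at $\delta=(\ln s)/\sqrt s$ bounds the integral by $O_q(s^{q/2}(\ln s)/\sqrt s)$ when $q>4$. ∎

## B Proofs for the lower bounds

We hide several latent vectors in lists of decoys and let the rule select an entry whose authenticity is in doubt. Mecke's formula will be used (Last & Penrose, 2017, Theorem 4.1): for a Poisson process $\Pi$ with intensity $\lambda$ and $H\ge0$,
$$\mathbb E\sum_{e\in\Pi}H(e,\Pi)=\int\mathbb EH(e,\Pi+\delta_e)\,\lambda(de).$$
In particular, adding an independent point of law $\nu\ll\lambda$ changes the law of $\Pi$ by the density $\sum_{e\in\Pi}\frac{d\nu}{d\lambda}(e)$.

### B.1 Selecting a doubtful entry

Let $\theta_1,\dots,\theta_J$ be independent and uniform on a finite set $\Theta$. Let $Y$ be an observation and $\xi$ a hidden state, with the joint law invariant under permutations of the $\theta_j$. Let $F(z,Y,\xi)$, $z\in\Theta$, be real targets. A *random function* uses only independent auxiliary randomness.

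**Lemma B.1.** *Let $\Lambda\ge J$, $r>0$, $\kappa\in(0,1)$ and $a_0\in\mathbb R$. Assume that for every random function $S'$ of $(\theta_2,\dots,\theta_J)$, with $\mathcal F=\sigma(Y,S')$ and $\imath(z)=\ln(|\Theta|\Pr(\theta_1=z\mid\mathcal F))$:*

*(i) $\mathbb E|\imath(\theta_1)-a_0|\le\Lambda$;*

*(ii) if $\xi'$ is drawn independently from the law of $\xi$ given $\mathcal F$, then $\Pr(|F(\theta_1,Y,\xi)-F(\theta_1,Y,\xi')|>2r)\ge\kappa$.*

*Put $\eta=J/\Lambda$. There are a random function $S$ of $(\theta_1,\dots,\theta_J)$ and a selection $\hat z(Y,S)$ such that every estimator $b(Y,S)$ satisfies*
$$\Pr\big(|b-F(\hat z,Y,\xi)|>r\big)\ge c_\kappa\,\eta\ln(e/\eta),$$
*where $c_\kappa>0$ depends only on $\kappa$.*

*Proof.* Put $J'=\lceil\kappa J/100\rceil$, $h=\sqrt\eta/100$ and $A=C_\kappa\Lambda$, with $C_\kappa$ large.

**The lists.** For $j\le J'$, let $\mathcal L_j$ consist of Poisson decoys $(z,a)\in\Theta\times[a_0-A,a_0+A]$, with intensity $e^a\,da/(2A|\Theta|)$ for each $z$. With probability $1/2$, also plant an entry $(\theta_j,a)$ with $a$ uniform. Lists are unordered.

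Suppose $J'\ge2$. Reveal $Y$, the lists $\mathcal L_2,\dots,\mathcal L_{J'}$, and $i$ of the variables $\theta_1,\theta_{J'+1},\dots,\theta_J$. Let $\Phi(i)\in[0,1]$ be the expected sum, over entries of $\mathcal L_2$, of the squared posterior probability of being planted. By symmetry it does not matter which $i$ variables are revealed. Telescoping gives an $i\le J-J'$ with
$$\Phi(i+1)-\Phi(i)\le2/J.\tag{7}$$
If $J'=1$, take $i=0$. Let $S$ consist of all lists and $\theta_{J'+1},\dots,\theta_{J'+i}$.

Call an entry *doubtful* if its posterior probability of being planted, given $(Y,S)$, lies in $[5h,1/2]$. If exactly one entry $(z,a)$ is doubtful, select $\hat z=z$. Otherwise select a fixed element.

**The posterior.** Let $S'$ be $S$ without $\mathcal L_1$. Write $\nu$ for the posterior given $\mathcal F$, and $\nu^z$ for the posterior given also $\theta_1=z$. Give an entry $(z,a)$ the weight $w=e^{\imath(z)-a}$. Relative to the pure decoy law of $\mathcal L_1$, the unnormalized full posterior is
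$$\tfrac12\Big(\nu+\sum_{(z,a)\in\mathcal L_1}w\,\nu^z\Big).\tag{8}$$
Given $\mathcal F$, the decoy weights form a Poisson process of intensity at most $dw/(2Aw^2)$, and $\sum_{\rm decoys}w\nu^z$ has mean $\nu$. Let $\tilde\nu$ be this sum restricted to $w\le h$. Over these decoys, $\sum w^2$ has mean at most $h/(2A)$.

**Exceptional events.** For $e\in\mathcal L_j$ with $2\le j\le J'$, let $E_e$ be the event that $e$ is planted. Put $y_e=\nu(E_e)$ and $y_e'=\nu^{\theta_1}(E_e)$. We exclude five kinds of events.

1. $|\imath(\theta_1)-a_0|>A/2$. This has probability at most $2\Lambda/A$.

2. A decoy of $\mathcal L_1$ has $w>h$, or $\tilde\nu$ has mass above $2$. By the intensity bound and Chebyshev's inequality, this has probability at most $1/(Ah)$.

3. Some $y_e$ or $y_e'$ lies in $(h,1-h)$. Under either conditioning, the posterior odds of a planted entry $(z,a)$ equal $e^{-a}$ times a quantity independent of $a$. Its posterior probability therefore lies in $(h,1-h)$ with probability at most $\ln(1/h)/A$. Any entry in that range is planted with conditional probability at least $h$. So this event has probability at most $2/(Ah^2)$ per list.

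4. Some $|y_e-y_e'|\ge1/2$. Since $y_e=\mathbb E[y_e'\mid\mathcal F]$, (7) gives $\mathbb E\sum_e(y_e-y_e')^2\le2/J$. The probability is at most $8/J$ per list.

5. Some $\tilde\nu(E_e)>y_e+h$, or an entry with $y_e\ge1-h$ has $\tilde\nu(E_e^c)>1-y_e+h$. Within one list, $\sum_e\nu^z(E_e)^2\le1$, and at most one entry has $y_e\ge1-h$. The relevant conditional variances thus total at most $h/A$. The probability is at most $1/(Ah)$ per list.

We have $J'/(Ah^2)\le10^4/C_\kappa$ and $J'-1\le\kappa J/100$. Hence the union has probability at most $\kappa/2$ for large $C_\kappa$. None of these events involves the coordinate $a$ of the entry planted in $\mathcal L_1$, or whether it is planted.

Outside the union, suppose that this entry is planted with weight $w\in[20h,1]$. By (8), its posterior probability lies in $[5h,1/2]$. The decoys of $\mathcal L_1$ have probability at most $h$. Entries of other lists have probability at most $4h$ or at least $1-4h$. So the planted entry is the only doubtful one. Its weight falls in this range with conditional probability
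$$\frac{\ln(1/(20h))}{2A}\ge\frac{\ln(e/\eta)}{4A}.$$

**The error probability.** Let $\psi(z)$ be the $\nu^z\otimes\nu$ probability that the two values of $F(z,Y,\cdot)$ differ by more than $2r$. Any estimate has failure probabilities under $\nu^z$ and $\nu$ summing to at least $\psi(z)$. By (ii), $\mathbb E\psi(\theta_1)\ge\kappa$.

By (8), the probability of failing while the only doubtful entry lies in $\mathcal L_1$ is at least
$$\tfrac12\,\mathbb E_{\rm decoys}\sum_{(z,a)\in\mathcal L_1}w\,\psi(z)\,\mathbf 1\{w\le1,\ (z,a)\text{ is the only doubtful entry}\}.$$
Multiplying the decoy intensity by $w$ gives the law of the planted entry given $\mathcal F$. By Mecke's formula, the display is therefore at least $\frac12\cdot\frac\kappa2\cdot\frac{\ln(e/\eta)}{4A}$. The same bound holds for each of the $J'$ lists, and the corresponding events are disjoint. ∎

### B.2 Lower bound in Theorem 3.2

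For the term $\sqrt{\ln(1/\delta)}$, take two cells and $g=(1,0)\mathbf 1_{\mathbb T}$. Let $p_1=\frac12\pm c_0\sqrt{\ln(1/\delta)/n}$, with $c_0$ small and $n$ large. The two sample laws have relative entropy at most $\frac12\ln(1/\delta)$. By the Bretagnolle–Huber inequality, every test errs under one of them with probability at least $\sqrt\delta/4>2\delta$. Both cells are observed with probability tending to one. Thus $\Psi\gtrsim\sqrt{\ln(1/\delta)}$, which also settles bounded $s$.

Now let $s$ be large, $k=\lfloor\sqrt s\rfloor$ and $d=k^2$. Fix an integer $1\le J\le\sqrt k$ and put $t=J^{-1/2}$.

**Step 1: two types of classes.** The data will be a Poisson sample with random intensity $\Gamma$ on $d$ disjoint copies of $[0,1]$, called *classes*. Classes are independent and of two types.

- A *diffuse* class carries $1/e$ times Lebesgue measure.
- An *atomic* class carries a $\mathrm{Poisson}(1)$ number of unit atoms at uniform locations.

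In an atomic class, the points seen exactly once form a Poisson process of rate $1/e$. They are independent of the repeated points, which are absent with probability $\omega=e^{-(1-2/e)}$. Given that no point repeats, the two types therefore produce the same law of data.

Make a class atomic with probability $\pi$, where
$$\frac{\pi\omega}{\pi\omega+1-\pi}=(1-1/k)^k .$$
Define sets of classes $V_1,\dots,V_k$ as follows. An atomic class belongs to none. A diffuse class gets independent $\mathrm{Bernoulli}(1/k)$ memberships, conditioned on having at least one.

Let $E$ be the set of classes with no repeated point. By Bayes' rule and the choice of $\pi$, *given the data, the $V_l$ are independent, and each contains every class of $E$ independently with probability $1/k$.*

**Step 2: signs and decoys.** Independently, draw $\theta_1,\dots,\theta_J$ uniformly from $\{\pm1\}^k$. Given these, draw independent signs $\sigma_l$ with means $\frac12\tanh(t\sum_j\theta_{jl})$.

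Hide $(V_l,\sigma_l)$ in an unordered collection with a $\mathrm{Poisson}(A_0)$ number of decoys. Each decoy has a uniform sign and contains each of the $d$ classes independently with probability $1/k$. Let $Y$ consist of the data and these $k$ collections, and let $\xi=(\Gamma,\sigma)$.

Call a member of a collection a *survivor* if its set lies in $E$. Given the data, the number of surviving decoys in each collection is Poisson with mean $\mu=A_0(1-1/k)^{d-|E|}$. Their sets have the same law as $V_l$. Choose $A_0$ so that $\mathbb E\ln\mu=0$. Since $\operatorname{Var}|E|\le k^2/4$, we have $\mathbb E(\ln\mu)^2\le1$.

Let $\tau_l$ be the average sign of the survivors in collection $l$. By Mecke's formula, the likelihood of $\sigma$ is proportional to $\prod_l(1+\tau_l\sigma_l)$. By symmetry, $\{\tau_l=0\}$ is independent of $(\theta,\sigma)$. Its probability is at least $\frac12\mathbb E[\mu e^{-\mu}]\gtrsim1$.

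**Step 3: information and separation.** Given $\theta_2,\dots,\theta_J$, write the mean of $\sigma_l$ as $\alpha_l+\beta_l\theta_{1l}$. Then $|\alpha_l|\le\frac12$ and $0\le\beta_l\le t/2$. Also $\mathbb E\beta_l\gtrsim t$, since $t\sum_{j\ge2}\theta_{jl}$ has variance at most one. For any $S'$ as in Lemma B.1, data processing gives
$$\mathbb E\,\imath(\theta_1)\le I(\theta_1;\sigma\mid\theta_2,\dots,\theta_J)\le\sum_l\mathbb E\frac{\beta_l^2}{1-\alpha_l^2}\le\frac kJ .$$
Moreover $\Pr(\imath(\theta_1)\le-x)\le e^{-x}$. So (i) holds with $a_0=0$ and $\Lambda=3k/J$.

Given $Y,S',\theta_2,\dots,\theta_J$, the pairs $(\theta_{1l},\sigma_l)$ are independent, with laws proportional to $(1+\sigma_l(\alpha_l+\beta_l\theta_{1l}))(1+\tau_l\sigma_l)$. Hence $\theta_{1l}\sigma_l$ and $\theta_{1l}$ have conditional means
$$\frac{\beta_l}{1+\alpha_l\tau_l}\qquad\text{and}\qquad\frac{\beta_l\tau_l}{1+\alpha_l\tau_l},$$
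both at most $t$ in absolute value. For the posterior copy $\sigma'$, put $X=\langle\theta_1,\sigma-\sigma'\rangle$. Then
$$\mathbb EX=\sum_l\mathbb E\frac{\beta_l(1-\tau_l\sigma_l')}{1+\alpha_l\tau_l}\ge\sum_l\mathbb E\beta_l\,\Pr(\tau_l=0)\gtrsim kt,\qquad\mathbb EX^2\lesssim k+k^2t^2\lesssim k^2t^2 .$$
By the Paley–Zygmund inequality, there are absolute $c_1,\kappa_0>0$ with
$$\Pr(|X|\ge c_1kt)\ge\kappa_0.\tag{9}$$

**Step 4: the weights.** A class is *private* to a survivor if it contains an observed point and belongs to that survivor only, among all collections.

The bound on $\ln\mu$ shows that there are at most $C_3k$ survivors, except with probability $\kappa_0/4$. With probability tending to one, a constant fraction of all classes lie in $E$ and contain an observed point. On these events, given the data and the numbers of survivors, each survivor has a binomial number of private classes with mean $\gtrsim k$.

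Call $Y$ *good* if every survivor has at least $m=\lfloor c_2k\rfloor$ private classes and the sample size lies in $[d/3,2d]$. For small $c_2$, Chernoff's and Chebyshev's inequalities show that $Y$ is good with probability at least $1-\kappa_0/4-o(1)$.

For $z\in\{\pm1\}^k$, define weights $g^z$, equal to zero unless $Y$ is good. For each survivor in collection $l$, take the leftmost observed point in each of its first $m$ private classes. Give these points weight $z_l$ times the survivor's sign. At most $d\le s$ weights are nonzero, and all lie on observed points.

A weighted point has $\Gamma$-mass zero if its survivor is $V_l$, and one otherwise. So for good $Y$,
$$F(z,Y,\xi):=\frac{\langle g^z,\Gamma\rangle}{|\Gamma|}=\frac{H(z,Y)-m\langle z,\sigma\rangle}{|\Gamma|},$$
where $H$ is observable and the numerator is at most $d$ in absolute value. For other $Y$, put $F=0$.

The total mass $|\Gamma|$ has mean in $[d/e,d]$ and variance $O(d)$. With probability tending to one, replacing it by its mean changes $F$ by $O(d^{-1/4})=o(t)$. The same holds for the posterior copy. By (9), condition (ii) holds with $\kappa=\kappa_0/2$ and $r\asymp t$.

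Lemma B.1 now gives failure probability $\gtrsim\eta\ln(e/\eta)$, where $\eta=J^2/(3k)$. Take $J=\lceil(C_4k/L(\delta))^{1/2}\rceil$. Choosing $C_4$ large and then $\delta_0$ small ensures $J\le\sqrt k$ and failure probability at least $2\delta$. Furthermore,
$$\sqrt d\,r\asymp\sqrt{s/J}\asymp\min\{\sqrt s,\ s^{3/8}L(\delta)^{1/4}\}.\tag{10}$$

**Step 5: fixed sample size and finite alphabet.** Given $\Gamma$, the collections, $S$ and the sample size $n$, the randomly ordered data are i.i.d. from $\Gamma/|\Gamma|$. The target is zero unless $n\in[d/3,2d]$. By averaging, we can fix such an $n$, the collections and $S$ so that the conditional Bayes failure probability is at least $2\delta$. This fixes a prior and a deterministic rule.

Cut each class into $M$ equal cells and apply the same rule to cell labels. As $M\to\infty$, distinct atoms and observed points occupy distinct cells with probability tending to one. The target therefore converges in probability. For large $M$, every estimator of $\langle g,p\rangle$ errs by more than $r/2$ with probability above $\delta$, under some $p$.

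Estimating $\langle g,p\rangle$ is equivalent to estimating $\Delta(g)$. Since $n\asymp d$, (10) completes the proof. ∎

### B.3 Lower bound in Theorem 3.3

Put $k=\lfloor s/2\rfloor$ and $\gamma=\frac12\sqrt{k/n}$. For uniform $\theta\in\{\pm1\}^k$, let $p_{(l,\pm)}=(1\pm\gamma\theta_l)/(2k)$ and $g^z_{(l,\pm)}=\pm z_l$. The target is $\langle g^z,p\rangle=\gamma\langle z,\theta\rangle/k$. We apply Lemma B.1 with $J=1$.

In terms of the counts, put $x_l=\operatorname{artanh}(\gamma)(N_{(l,+)}-N_{(l,-)})$. Then $\imath(\theta)=\sum_l(\theta_lx_l-\ln\cosh x_l)$. Its law does not depend on $\theta$, and changing one draw changes it by at most $8\gamma$. The Efron–Stein inequality bounds its variance by $8k$, so (i) holds with $\Lambda=3\sqrt k$.

For a posterior copy $\theta'$, the difference of targets is $\gamma(1-\langle\theta,\theta'\rangle/k)\in[0,2\gamma]$. Its mean is $\gamma\,\mathbb E(1-\tanh^2x_1)\gtrsim\gamma$, because $\mathbb Ex_1^2\le2$. So (ii) holds with $r\asymp\gamma$ and an absolute $\kappa$.

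Fixing a value of $S$ gives a rule in $\mathcal G_s$. For this rule, every correction errs by $\gtrsim\sqrt{s/n}$ with probability $\gtrsim(\ln s)/\sqrt s$ under some $p$. This gives the claimed moment bound. ∎
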